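# Certificates of non controllability and the growth of LMI-relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the LMI-relaxations of the minimal time problem, due to Lasserre, Henrion, Prieur and Trélat, at an initial state that cannot be steered to the target. An infeasible relaxation would certify this fact. We show that every relaxation is feasible, at every initial state, as soon as the system is locally controllable somewhere inside the constraints. The information is then carried by the growth of the optimal values $q_r$. Under an assumption on recurrence, this growth is exponential exactly at the robustly uncontrollable states. When there is a single region of controllability, we identify the exponent of the fully localized relaxations. For linear systems with inactive state constraint, $\cosh(\frac1{2r}\log q_r)$ tends to the factor by which the actuators are too weak.

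## 1. INTRODUCTION

To show that a constrained control system cannot reach a target, one needs an argument that covers all controls and all times. The standard tool is a barrier function [12]. Prajna and Rantzer [13] proved that a safe system has a barrier that is monotone along all trajectories, provided some function increases strictly along all of them. Ratschan [15] removed this proviso for robustly safe differential equations. His barriers are monotone only near their zero level, which is a nonconvex condition.

A convex approach is provided by occupation measures. Lasserre, Henrion, Prieur and Trélat [8] introduced a hierarchy of semidefinite programs $\mathbf Q_r$ whose values $q_r$ bound the minimal time from below. They point out in §3.5 that an infeasible $\mathbf Q_r$ certifies non controllability, and in §5.3 they obtain such certificates for the Zermelo problem with $r=1,2$. This suggests a question: *which uncontrollable states are eventually certified, and what does $q_r$ measure at the others?*

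The closest work that we know is by Henrion, Miller and Safey El Din [5, §4.2]. They observe that the system $\dot x=u$ has no time-independent monotone barrier, and therefore use time-dependent ones on a finite horizon. They, and more recently Xue [19], prove that a finite-horizon certificate appears at some order, without a bound on that order. The convergence rates in [6, 17] concern feasible problems. The optimal degree bounds for Putinar's theorem announced in [2] are polynomial in the inverse positivity margin, and do not see the exponential scale considered here.

**Contribution.** We treat the relaxations of [8], which localize only the marginals of the occupation measure, and the fully localized relaxations that have since become standard.

- If the system is controllable on some open set, however small, no state is ever certified (Theorem 3.1).
- The values grow exponentially at every robustly uncontrollable state. If all recurrence occurs at finitely many regions of controllability, they grow exponentially nowhere else (Theorem 3.2).
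- With one such region, the fully localized relaxations have an exact exponent, which is a dynamical analogue of Siciak's extremal function. Replacing positivity by sums of squares does not change it (Theorem 3.3).
- For linear systems we compute the exponent in closed form in two general cases. In one of them we also find the asymptotic order at which a certificate for horizon $T$ appears (Theorem 4.1).

Several ingredients are borrowed. Chebyshev's inequality along lines is used as in Rivlin and Shapiro [16], and our notion of adjacency is a simple case of Pleśniak's accessibility criterion [11]. The contrast between bounded and exponential growth recalls that of the Christoffel function [10]. Lemma A.4 uses a high-degree perturbation in the spirit of Lasserre and Netzer [9]. The linear certificate rests on the sum of squares form of Jensen's inequality [4, 7].

## 2. The minimal time problem and its LMI-relaxations

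### 2.1. Definition of the problem

Consider the system
$$\dot x=f(x,u),\qquad (x,u)\in\mathbf Z:=\mathbf X\times\mathbf U\subset\mathbb R^n\times\mathbb R^m,$$
with $f$ polynomial, a target $\mathbf K\subset\mathbf X$, and an initial state $x_0\in\mathbf X$. Put $A\varphi=\langle\nabla\varphi,f\rangle$.

The sets $\mathbf X,\mathbf U,\mathbf K$ are nonempty and defined by finitely many polynomial inequalities. For such a set $S=\{g_j\ge0\}$, let $\mathcal M(S)$ be the cone of polynomials $\sigma_0+\sum\sigma_jg_j$ with each $\sigma_j$ a sum of squares (s.o.s.). Let $\mathcal M_r(S)$ be the part in which every term has degree at most $2r$.

As in [8], each of the three sets satisfies Putinar's condition: $R-|\cdot|^2\in\mathcal M(S)$ for some $R$. This condition passes to $\mathbf Z$ and survives the addition of inequalities. It implies that every polynomial positive on $S$ lies in $\mathcal M(S)$ [14].

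A *relaxed trajectory* is a solution of $\dot x\in\operatorname{co}f(x,\mathbf U)$. The state $x_0$ is *uncontrollable* if no relaxed trajectory in $\mathbf X$ joins it to $\mathbf K$.

Let $B$ be the closed unit ball. An *$\varepsilon$-trajectory* is a solution of $\dot x\in\operatorname{co}f(x,\mathbf U)+\varepsilon B$ that stays in $\mathbf X+\varepsilon B$. The state $x_0$ is *robustly uncontrollable* if, for some $\varepsilon>0$, no $\varepsilon$-trajectory joins $x_0+\varepsilon B$ to $\mathbf K+\varepsilon B$.

### 2.2. The relaxations

Only the time-homogeneous relaxation of [8, §3.3] involves no horizon. We denote it by $\mathbf Q_r$. Its unknowns are linear functionals $L_z$ on $\mathbb R[x,u]_{2r}$ and $L_y$ on $\mathbb R[x]_{2r}$. It minimizes $z_0:=L_z(1)$ subject to
$$L_y(\varphi)-L_z(A\varphi)=\varphi(x_0)\quad\text{whenever }\deg\varphi+\max(\deg f-1,0)\le2r,\tag{2.1}$$
and to the following positivity constraints:

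- $L_y\ge0$ on $\mathcal M_r(\mathbf K)$;
- $L_z\ge0$ on squares, on $\mathcal M_r(\mathbf X)\subset\mathbb R[x]$, and on $\mathcal M_r(\mathbf U)\subset\mathbb R[u]$.

Note that (2.1) gives $L_y(1)=1$. The *fully localized* relaxation $\bar{\mathbf Q}_r$ requires $L_z\geq0$ on all of $\mathcal M_r(\mathbf Z)$. The optimal values are $q_r\le\bar q_r$, equal to $+\infty$ in case of infeasibility. Bounded shifts in the truncation degrees do not affect our results.

We also use the value obtained from all polynomial subsolutions,
$$v_d:=\sup\{\varphi(x_0)-\max_{\mathbf K}\varphi\ :\ \deg\varphi\le d,\ A\varphi\ge-1\text{ on }\mathbf Z\}.$$
By Lemma A.1, $\bar q_r\le v_{2r}$.

Finally, $\mathbf Q_r(T)$ is the relaxation of [8] with fixed horizon $T$. There $L_z$ acts on $\mathbb R[t,x,u]_{2r}$ and is also nonnegative on $\mathcal M_r([0,T])\subset\mathbb R[t]$, and (2.1) becomes
$$L_y(\varphi(T,\cdot))-L_z(\partial_t\varphi+A\varphi)=\varphi(0,x_0).$$
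Taking $\varphi=t$ gives $z_0=T$. Discarding the moments that involve $t$, we see that
$$\mathbf Q_r(T)\text{ feasible}\ \Longrightarrow\ q_r\le T.\tag{2.2}$$

### 2.3. Notations, definitions and auxiliary results

The letters $c,C$ denote positive constants independent of the degrees. Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$, and put $s_j=\cos(j\pi/d)$. For $\lambda>1$, Lagrange interpolation gives weights $\omega_j$ such that, for every univariate $P$ of degree at most $d$,
$$P(\lambda)=\sum_{j=0}^d\omega_jP(s_j),\qquad\sum_{j=0}^d|\omega_j|=\mathrm{Ch}_d(\lambda)\le e^{d\operatorname{arccosh}\lambda}.\tag{2.3}$$

A univariate polynomial that is nonnegative on $\mathbb R$, on $[0,\infty)$ or on $[-1,1]$ has the form $\sigma_0$, $\sigma_0+s\sigma_1$ or $\sigma_0+(1-s^2)\sigma_1$ respectively. Here the $\sigma_i$ are s.o.s., and the degree increases by at most one.

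**Definition 2.1.** A *cell* is a nonempty open set $D\subset\mathbf X$ with the following property. For each compact $E\subset D$ there is $t_E<\infty$ such that any point of $E$ can be steered to any other, within $\mathbf Z$, in time at most $t_E$.

A point $x$ is *adjacent* to $D$ if there is $e\in\mathbb R^n$ with $x+te\in D$ for all $0<t\le1$.

For example, if $(\bar x,\bar u)$ is an equilibrium interior to $\mathbf Z$ with controllable linearization, then a small ball around $\bar x$ is a cell. Cells play the role of the interiors of the control sets of [3]. Every point of $D$ is adjacent to $D$, and so is every boundary point if $D$ is convex or Lipschitz.

**Assumption $(H_k)$.** There are cells $D_1,\dots,D_k$ such that the closure of every relaxed trajectory staying in $\mathbf X$ for all $t\ge0$ contains a point adjacent to one of them.

## 3. Certificates and growth of the relaxations

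### 3.1. The underlying idea

If $A\varphi\ge-1$ on $\mathbf Z$, integration along connecting trajectories gives
$$|\varphi(x)-\varphi(x')|\le t_E\qquad(x,x'\in E)\tag{3.1}$$
for every compact subset $E$ of a cell. A polynomial that is bounded on a ball is at most exponential in its degree elsewhere. This excludes certificates and bounds the growth.

Conversely, a subsolution with a large value becomes a strict barrier after a correction of fixed degree. High powers of that barrier reproduce the same exponent at all large orders, and they have short s.o.s. certificates.

### 3.2. Existence of certificates

**Theorem 3.1.**

(i) *If there is a cell, then $q_r\le\bar q_r\le Ce^{Cr}$ for all $r$ and all $x_0\in\mathbf X$. In particular, no relaxation is infeasible.*

(ii) *If no relaxed trajectory stays in $\mathbf X$ for all $t\geq0$, then at every uncontrollable state $\mathbf Q_r$ is infeasible for large $r$.*

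Item (ii) is the counterpart for $\mathbf Q_r$ of the theorem of Prajna and Rantzer, and is included for contrast. In item (i), the cell need not be related to $x_0$ or to $\mathbf K$.

### 3.3. Exponential growth

**Theorem 3.2.**

(i) *If $x_0$ is robustly uncontrollable, then $q_r\ge e^{cr}$ for large $r$.*

(ii) *If $(H_k)$ holds for some $k\ge1$ and $x_0$ is not robustly uncontrollable, then $\log^+\bar q_r=o(r)$.*

Let $\mathcal B$ be the set of nonconstant $p\in\mathbb R[x]$ such that $Ap>0$ on $\mathbf Z\cap\{|p|\ge1\}$. With $\log^+s=\log\max(s,1)$, define
$$\gamma(x_0):=\sup_{p\in\mathcal B}\ \frac1{\deg p}\log^+\frac{p(x_0)-\max_{\mathbf K}p}{2}.$$

**Theorem 3.3.** *Under $(H_1)$, for every $x_0\in\mathbf X$,*
$$\lim_{r\to\infty}\frac{\log^+\bar q_r}{2r}=\lim_{r\to\infty}\frac{\log^+v_{2r}}{2r}=\gamma(x_0)<\infty .$$

The proofs are in the Appendix.

**Remark 3.4.** Every point of a cell $D$ lies on a closed trajectory, so every $p\in\mathcal B$ satisfies $|p|<1$ on $D$. Moreover, $\mathcal B$ is stable under odd powers. Hence, if $\mathbf K\subset\overline D$,
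$$\gamma(x_0)=\sup_{p\in\mathcal B}\frac{\log^+p(x_0)}{\deg p}.$$
This is Siciak's extremal function of $\overline D$ [18], with the supremum restricted to polynomials that increase along trajectories wherever $|p|\ge1$.

We do not prove that a limit exists when several cells are needed, nor for $q_r$ outside the linear cases below. In those situations Theorems 3.1 and 3.2 give two-sided exponential bounds at robustly uncontrollable states.

## 4. Linear systems

Let $f(x,u)=Fx+Gu$ with $(F,G)$ controllable. Let $\mathbf X$ and $\mathbf U$ be convex and symmetric with nonempty interior, and let $\mathbf K=\{0\}$. Define the norms
$$a(x)=\inf\{\lambda>0:\ x\text{ can be steered to }0\text{ within }\lambda\mathbf Z\},$$
$$a^*(x)=\inf\{\lambda>0:\ 0\text{ can be steered to }x\text{ within }\lambda\mathbf Z\}.$$

We say that the state constraint is *inactive* at $x_0$ if, for every $\lambda>a(x_0)$, the state $x_0$ can be steered to $0$ within $\mathbf X\times\lambda\mathbf U$. Then $a(x_0)$ is the infimum of the factors by which the control set must be dilated.

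Let $r(T)$ be the least $r$ for which $\mathbf Q_r(T)$ is infeasible.

**Theorem 4.1.** *Assumption $(H_1)$ holds. Let $a:=a(x_0)>1$.*

(i) *One has*
$$\operatorname{arccosh}a\le\liminf_{r\to\infty}\frac{\log q_r}{2r}\le\gamma(x_0)\le\operatorname{arccosh}\max(a,a^*(x_0)).$$
*In particular, if $a^*(x_0)\le a$, both hierarchies have exponent $\operatorname{arccosh}a$.*

(ii) *If the state constraint is inactive at $x_0$, then*
$$\lim_{r\to\infty}q_r^{1/2r}=a+\sqrt{a^2-1},\qquad\lim_{T\to\infty}\frac{r(T)}{\log T}=\frac1{2\operatorname{arccosh}a}.$$

If $a(x_0)\le1$, then $x_0$ is a limit of controllable states, and the exponent is $0$ by Theorem 3.2(ii).

**Remark 4.2.** Suppose that $F$ has no imaginary eigenvalue. Trajectories from $x_0$ to $0$ with controls in a given bounded set are then uniformly bounded: integrate the stable part forward and the unstable part backward. So, for a state that is not controllable with $u\in\mathbf U$ in the absence of state constraints, (ii) applies as soon as $\mathbf X$ contains a large enough ball.

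## 5. Illustrative examples

### 5.1. The Zermelo problem

In [8, §5.3] the system is
$$\dot x_1=1-0.1x_2+u_1,\qquad\dot x_2=u_2,\qquad\mathbf X=[-6,2]\times[-2,2],\qquad|u|\le\bar v=0.44.$$

If $\bar v<0.8$, then $x_1$ increases strictly, so every uncontrollable state is certified. If $\bar v>0.8$, there is an interior equilibrium with controllable linearization, so no state is certified at any order. Yet $(2,-2)$ remains robustly uncontrollable for all $\bar v<1.2$. The success of the experiment in [8] thus depends on the boat being slower than the current everywhere.

### 5.2. The double integrator

Take $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$ and $\mathbf X=[-1,1]\times[-2,2]$.

Let $x_1,x_2\ge0$. The state can be stopped within $\lambda\mathbf Z$ exactly when $x_1+x_2^2/(2\lambda)\le\lambda$. Therefore
$$a(x)=\tfrac12\Big(x_1+\sqrt{x_1^2+2x_2^2}\Big),\qquad a^*(x)=a(x_1,-x_2)\le a(x).$$
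At $x_0=(0,2)$, both $q_r$ and $\bar q_r$ are finite and equal to $(1+\sqrt2)^{2r+o(r)}$.

### 5.3. A system that separates the two hierarchies

Take $\dot x=x+u^3$, $|u|\le1$, $\mathbf X=[-M,M]$, $\mathbf K=\{0\}$ and $1<x_0\le M$. Then $(H_1)$ holds with $D=(-1,1)$, and $\frac12\mathrm{Ch}_{2j}\in\mathcal B$ for all $j\geq1$. By Remark 3.4 and (2.3), $\gamma(x_0)=\operatorname{arccosh}x_0$.

On the other hand, the construction in Step 4 of §A.5 applies with any $\lambda>x_0^{1/3}$. The loops return to $0$ with $u=\pm1$ and then wait. It gives
$$\limsup_{r\to\infty}\frac{\log q_r}{2r}\le\operatorname{arccosh}\big(x_0^{1/3}\big).$$
Localizing only the marginals therefore loses an exponential factor here.

## Appendix

### A.1. Auxiliary lemmas

**Lemma A.1.** $\bar q_r\le v_{2r}$.

*Proof.* Let $M>v_{2r}$. Let $\nu$ range over the probability measures on $\mathbf K$, and $\mu$ over the positive measures on $\mathbf Z$ of mass at most $M$. The functionals $\varphi\mapsto\int\varphi\,d\nu-\int A\varphi\,d\mu$ on $\mathbb R[x]_{2r}$ form a compact convex set.

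If evaluation at $x_0$ were outside this set, some $\varphi$ would satisfy
$$\varphi(x_0)>\max_{\mathbf K}\varphi+M\max_{\mathbf Z}(A\varphi)^-.$$
A positive multiple of $\varphi$ would then give $v_{2r}>M$. So some pair $(\mu,\nu)$ satisfies (2.1), and its moments are feasible for $\bar{\mathbf Q}_r$. ∎

**Lemma A.2.** *If a compact set $Y$ contains no relaxed trajectory defined on $[0,\infty)$, there is a polynomial $\tau$ with $A\tau>2$ on $Y\times\mathbf U$.*

*Proof.* Otherwise, by the Hahn–Banach theorem, some probability measure $\rho(dx)\mu_x(du)$ on $Y\times\mathbf U$ annihilates $A\varphi$ for all polynomials $\varphi$, hence for all $\varphi\in C^1$. So $\rho$ is a stationary solution of the continuity equation for the bounded Borel field $\int f(x,u)\,\mu_x(du)\in\operatorname{co}f(x,\mathbf U)$.

By the superposition principle [1, Theorem 8.2.1], on any interval $[0,T]$ there is a probability measure on integral curves of this field, all of whose time marginals equal $\rho$. Thus $Y$ contains relaxed trajectories of every length. By compactness it contains one defined on $[0,\infty)$, a contradiction. ∎

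The next lemma is a version of Ratschan's theorem [15] with controls and state constraints.

**Lemma A.3.** *The state $x_0$ is robustly uncontrollable if and only if some polynomial $b$ satisfies*
$$b(x_0)>0,\qquad b<0\text{ on }\mathbf K,\qquad Ab>0\text{ on }\mathbf Z\cap\{b=0\}.\tag{A.1}$$

*Proof.* Assume (A.1). By compactness, for small $\varepsilon$ the function $b$ increases along $\varepsilon$-trajectories near its zero level. Hence $x_0$ is robustly uncontrollable.

Conversely, take $\varepsilon$ as in the definition. Let $R$ be the $\sigma$-compact set of points reached from $x_0+\varepsilon B$ by $\varepsilon$-trajectories. Choose $\delta\le\varepsilon/2$ so that
$$|f(x,u)-f(x',u)|\le\varepsilon/2\qquad\text{for }(x,u)\in\mathbf Z,\ |x'-x|\le2\delta .$$
Let $g$ be the convolution of $1_R$ with a mollifier supported in $\delta B$. Then $g(x_0)=1$ and $g=0$ on $\mathbf K$.

Fix $(x,u)\in\mathbf Z$ and $|e|\le\varepsilon/2$. Any segment in $x+2\delta B$ traversed with velocity $f(x,u)+e$ is an $\varepsilon$-trajectory, so $1_R$ is nondecreasing along it. Hence $\langle\nabla g(x),f(x,u)+e\rangle\ge0$. Minimizing over $e$ gives $Ag\ge\frac\varepsilon2|\nabla g|$ on $\mathbf Z$.

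By Sard's theorem, $g$ has a regular value $s\in(0,1)$. Then $g-s$ satisfies (A.1), and so does any polynomial close enough to it in $C^1$. ∎

**Lemma A.4.** *Let $P\in\mathbb R[x,u]$ be positive on $\mathbf Z$, and let $g\in\mathbb R[x]$ satisfy $|g|\le1$ on $\mathbf X$. There are $C$ and $\theta<1$ such that, for $N\geq1$ and $r\ge CN$, every $L_z$ feasible for $\mathbf Q_r$ satisfies*
$$L_z(g^{2N}P)\ge-C\theta^Nz_0.$$

*Proof.* Let $p_1,\dots,p_l$ be fixed polynomials, each in $x$ alone or in $u$ alone. Let $\beta_i$ exceed the maximum of $|p_i|$ on $\mathbf X$ or on $\mathbf U$ respectively. We claim that
$$\Big|L_z\Big(\prod p_i^{n_i}\Big)\Big|\le z_0\prod\beta_i^{n_i}\qquad\text{for }r\ge C\Big(1+\sum n_i\Big).\tag{A.2}$$
After scaling, $\beta_i=1$, and $1-p_i^2$ lies in $\mathcal M(\mathbf X)$ or $\mathcal M(\mathbf U)$. Write the product as $R(x)S(u)$. Repeated use of the identity $1-p^2h^2=(1-h^2)+h^2(1-p^2)$ gives $L_z(R^2)\le z_0$ and $L_z(S^2)\le z_0$. Since $L_z((R\pm S)^2)\ge0$, (A.2) follows.

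Now let $w_1,\dots,w_l$ list the polynomials defining $\mathbf X$ and $\mathbf U$, together with a ball constraint for each set. Scale them so that $0\le w_i\le1$ on the corresponding set. For small $\delta>0$, $P$ is positive on $\{w_i\ge-\delta\text{ for all }i\}$. Put $t_i=(1-w_i)/(1+\delta)$, so that this set is $\{t_i\le1\text{ for all }i\}$. Putinar's theorem gives
$$P=\sigma_0+\sum\sigma_i\,(1-t_i),\qquad\sigma_i\text{ s.o.s.}$$
The polynomial $1-t+t^{2N}$ is nonnegative on $\mathbb R$, hence s.o.s. Therefore
$$L_z(g^{2N}P)\ge-\sum_iL_z(g^{2N}t_i^{2N}\sigma_i).$$
Expand each $\sigma_i$ in monomials. Apply (A.2) with $\beta=(1+\delta)^{1/4}$ for $g$ and $\beta=(1+\delta)^{-3/4}$ for $t_i$. This proves the lemma with $\theta=(1+\delta)^{-1}$. ∎

**Lemma A.5.** *Assume $(H_k)$, and fix $\xi_j\in D_j$ and $\varepsilon>0$. There are a polynomial $\tau$ and a constant $C$ with the following property. If $\deg\varphi\le d$ and $A\varphi\ge-1$ on $\mathbf Z$, then $\psi=\varphi+\tau$ satisfies $A\psi>0$ at every $(x,u)\in\mathbf Z$ such that*
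$$\min_j|\psi(x)-\psi(\xi_j)|\ge Ce^{\varepsilon d}.$$

*Proof.* Choose $\delta\in(0,1)$ with $\operatorname{arccosh}\frac{1+\delta}{1-\delta}\le\varepsilon$. Let $x$ be adjacent to $D_j$, with direction $e$. There are an open ball $B_x$ centered at $x$ and a compact set $E\subset D_j$ containing $\xi_j$ and all the segments $\{x'+te:\delta\le t\le1\}$, $x'\in B_x$. By (3.1), and by (2.3) applied along these segments,
$$|\varphi-\varphi(\xi_j)|\le t_Ee^{\varepsilon d}\quad\text{on }B_x.\tag{A.3}$$
Neither $B_x$ nor $E$ depends on $\varphi$ or $d$.

By $(H_k)$, Lemma A.2 applies to $Y=\mathbf X\setminus\bigcup B_x$, the union being over all adjacent points. Let $\tau$ be the resulting polynomial.

The compact set $Y'=\{x\in\mathbf X:\min_{\mathbf U}A\tau(x,\cdot)\le1\}$ is disjoint from $Y$, so finitely many balls $B_x$ cover it. By (A.3), there is $C$ such that $\min_j|\psi-\psi(\xi_j)|<Ce^{\varepsilon d}$ on $Y'$. For $x\in\mathbf X\setminus Y'$ we have $A\psi>0$. ∎

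### A.2. Proof of Theorem 3.2

We first prove (i). Take $b$ as in Lemma A.3, scaled so that $|b|<1$ on $\mathbf X$. Put $g=1-b^2$, which lies in $\mathcal M(\mathbf X)$.

By compactness, $Ab+\Lambda b^2>0$ on $\mathbf Z$ for large $\Lambda>0$. Hence $P:=Ab+\Lambda(s_0-g)$ is positive on $\mathbf Z$ for some $s_0\in(0,1)$. Define
$$S_N(s)=\int_0^s(1-t^2)^{2N}dt,\qquad\varphi=S_N(b).$$
Then
$$A\varphi=g^{2N}Ab=g^{2N}P+\Lambda g^{2N}(g-s_0).$$

The polynomial $s^{2N}(s-s_0)+s_0^{2N}$ is nonnegative on $[0,\infty)$. So $g^{2N}(g-s_0)+s_0^{2N}\in\mathcal M_r(\mathbf X)$ for $r\ge CN$. With Lemma A.4, every feasible point satisfies
$$L_z(A\varphi)\ge-C\theta^Nz_0$$
for some $\theta<1$.

Next, $S_N(s)/s$ is a positive polynomial and $-b\in\mathcal M(\mathbf K)$, so $L_y(\varphi)\le0$ for $r\ge CN$. Finally $\varphi(x_0)\ge c/N$, because $b(x_0)>0$.

Now (2.1) gives $c/N\le C\theta^Nz_0$. Taking $N=\lfloor r/C\rfloor$ proves (i).

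We next prove (ii). By Lemma A.1 it suffices to show that $\log^+v_d=o(d)$. If not, there are $\varepsilon>0$ and arbitrarily large $d$ with subsolutions $\varphi$ of degree at most $d$ such that $\varphi(x_0)-\max_{\mathbf K}\varphi\ge e^{2\varepsilon d}$.

Take $\psi$ from Lemma A.5. For large $d$, the interval $(\max_{\mathbf K}\psi,\psi(x_0))$ has length greater than $2kCe^{\varepsilon d}$. It therefore contains a point $s$ at distance at least $Ce^{\varepsilon d}$ from every $\psi(\xi_j)$. Then $b=\psi-s$ satisfies (A.1), so $x_0$ is robustly uncontrollable, a contradiction. ∎

### A.3. Proof of Theorem 3.1

For (i), let $E=\xi+\rho B$ lie in a cell. Apply (3.1), and then (2.3) along lines through $\xi$. Every subsolution of degree at most $d$ satisfies
$$|\varphi-\varphi(\xi)|\le t_E\,\mathrm{Ch}_d(\operatorname{diam}\mathbf X/\rho)\quad\text{on }\mathbf X.$$
So $v_d\le Ce^{Cd}$, and Lemma A.1 concludes.

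For (ii), Lemma A.2 gives $\tau$ with $A\tau>2$ on $\mathbf Z$. For small $\varepsilon$, the durations of $\varepsilon$-trajectories are therefore uniformly bounded. Letting $\varepsilon\to0$ and using compactness, every uncontrollable state is robustly uncontrollable. By Theorem 3.2(i), $q_r\to\infty$ at such a state.

On the other hand, Lemma A.4 with $g=1$ and $P=A\tau-2$ shows that, for large $r$, every feasible point satisfies
$$z_0\le L_z(A\tau)=L_y(\tau)-\tau(x_0)\le\max_{\mathbf K}\tau+1-\tau(x_0).$$
So there is no feasible point for large $r$. ∎

### A.4. Proof of Theorem 3.3

*Lower bound.* Let $p\in\mathcal B$ have degree $l$. Let $\beta>\max_{\mathbf K}p$, and suppose that $\Delta:=(p(x_0)-\beta)/2>1$.

Putinar's theorem on $\mathbf Z\cap\{p^2\ge1\}$ gives
$$Ap=h+\sigma\,(p^2-1),\qquad h\in\mathcal M(\mathbf Z),\quad\sigma\text{ s.o.s.}$$
Choose $C_0>0$ with $C_0-\sigma\in\mathcal M(\mathbf Z)$. For $\varphi=p^{2N+1}$,
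$$\frac{A\varphi}{2N+1}+C_0=p^{2N}h+\sigma\,\big[p^{2N}(p^2-1)+1\big]+(C_0-\sigma).$$
The bracket is a nonnegative univariate polynomial evaluated at $p$, hence s.o.s. So the right-hand side lies in $\mathcal M_r(\mathbf Z)$ as soon as $2r\ge2Nl+C$.

Similarly, $\beta^{2N+1}-\varphi$ is the product of $\beta-p\in\mathcal M(\mathbf K)$ and an s.o.s. of degree $2Nl$. By (2.1), every feasible point of $\bar{\mathbf Q}_r$ satisfies
$$(2N+1)C_0\,z_0\ge p(x_0)^{2N+1}-\beta^{2N+1}\ge2\Delta^{2N+1}.$$
Taking $N=\lfloor(2r-C)/2l\rfloor$ gives $\liminf\frac1{2r}\log\bar q_r\ge\frac1l\log\Delta$. Now let $\beta\downarrow\max_{\mathbf K}p$ and take the supremum over $p$. We obtain
$$\liminf_{r\to\infty}\frac{\log^+\bar q_r}{2r}\ge\gamma(x_0).$$
In particular, $\gamma(x_0)$ is finite by Theorem 3.1(i).

*Upper bound.* Fix $\varepsilon>0$, and apply Lemma A.5 with $k=1$. Let $\varphi$ be a subsolution of degree at most $d$, where $d\ge\deg\tau$. The polynomial
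$$p=\frac{\psi-\psi(\xi_1)}{Ce^{\varepsilon d}}$$
has degree at most $d$, and it is either zero or an element of $\mathcal B$. Hence $p(x_0)-\max_{\mathbf K}p\le2e^{\gamma(x_0)d}$, and
$$v_d\le2Ce^{(\gamma(x_0)+\varepsilon)d}+2\max_{\mathbf X}|\tau|.$$
Since $\varepsilon$ is arbitrary and $\bar q_r\le v_{2r}$, the theorem follows. ∎

### A.5. Proof of Theorem 4.1

**Step 1: the cell.** Choose $\Lambda$ so that every point of $\mathbf X$ can be steered to $0$, and reached from $0$, in time $1$ within $\Lambda\mathbf Z$. We claim that a trajectory staying within $\lambda\mathbf Z$ on $[0,N]$, with $N$ a positive integer, satisfies
$$a(x(0))\le\lambda(1+\Lambda/N),\qquad a^*(x(N))\le\lambda(1+\Lambda/N).\tag{A.4}$$
For $j=1,\dots,N$, follow the trajectory until time $j$, steer to $0$ during $[j,j+1]$ within $\lambda\Lambda\mathbf Z$, and then rest at $0$. At almost every time, at most one of these $N$ trajectories is outside $\lambda\mathbf Z$. Their average proves the first inequality, and time reversal gives the second.

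The open convex set $D=\{\max(a,a^*)<1\}$ is a cell. Indeed, a compact subset lies in the convex hull of finitely many points of $D$, and we can take convex combinations of their trajectories to and from $0$.

Relaxed trajectories are ordinary ones here. If one stays in $\mathbf X$ forever, (A.4) shows that every limit point of the sequence $x(N)$ lies in $\overline D$, and so is adjacent to $D$. This proves $(H_1)$.

**Step 2: the upper bound in (i).** Let $\lambda>\max(a,a^*(x_0))$. The segment $E=[-x_0/\lambda,x_0/\lambda]$ lies in $D$. By (3.1) and (2.3), $v_d\le t_E\mathrm{Ch}_d(\lambda)$. Theorem 3.3 then gives the last two inequalities of (i).

**Step 3: the lower bound in (i).** Fix $1<\lambda<a$. By (A.4), there is $t_1$ such that no trajectory from $x_0$ stays within $\lambda\mathbf Z$ on $[0,t_1]$.

In $L^2([0,t_1];\mathbb R^{n+m})$, the pairs $(x,u)$ that solve the system from $x_0$ form a closed affine subspace. It is disjoint from the weakly compact convex set of $\lambda\mathbf Z$-valued functions. Let $(k_1,k_2)$ separate the two sets strictly, and solve
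$$\dot p=-F^{\top}p-k_1,\qquad p(t_1)=0.$$
On the affine subspace,
$$\int_0^{t_1}\big(\langle k_1,x\rangle+\langle k_2,u\rangle\big)dt=\langle p(0),x_0\rangle+\int_0^{t_1}\langle k_2+G^\top p,u\rangle\,dt.$$
This is bounded below, so $k_2=-G^\top p$. Writing $h_{\mathbf X},h_{\mathbf U}$ for the support functions, we get
$$\langle p(0),x_0\rangle>\lambda\int_0^{t_1}\big(h_{\mathbf X}(k_1)+h_{\mathbf U}(k_2)\big)dt.$$
By density we may take $k_1$ continuous, redefining $p$ and $k_2$ accordingly.

For small $\varepsilon>0$, put
$$\kappa_1=h_{\mathbf X}(k_1)+\varepsilon,\qquad\kappa_2=h_{\mathbf U}(k_2)+\varepsilon,\qquad w(t)=\int_t^{t_1}(\kappa_1+\kappa_2)\,ds,$$
so that $\langle p(0),x_0\rangle>\lambda w(0)$. For $t<t_1$, define the linear forms
$$\xi=\frac{\langle p(t),x\rangle}{w(t)},\qquad\eta_1=\frac{\langle k_1(t),x\rangle}{\kappa_1(t)},\qquad\eta_2=\frac{\langle k_2(t),u\rangle}{\kappa_2(t)}.$$
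The coefficients of $\xi$ are bounded, because $p$ is Lipschitz, $p(t_1)=0$ and $w\ge2\varepsilon(t_1-t)$.

Let $\ell$ be the polynomial with $\ell''=\mathrm{Ch}_N^2$ and $\ell(0)=\ell'(0)=0$. It is nonnegative, increasing on $[0,\infty)$, and at most $1$ on $[-1,1]$. Moreover $\ell(\lambda)^{1/2N}\to\lambda+\sqrt{\lambda^2-1}$ as $N\to\infty$. Our certificate is
$$\varphi(x)=\int_0^{t_1}w(t)\,\ell(\xi(t,x))\,dt,$$
a polynomial of degree at most $2N+2$.

Since $(\partial_t+A)\langle p,x\rangle=-\kappa_1\eta_1-\kappa_2\eta_2$, we have
$$(\partial_t+A)\big(w\,\ell(\xi)\big)=-\sum_{i=1}^2\kappa_i\big[\ell(\xi)+\ell'(\xi)(\eta_i-\xi)\big]=\sum_{i=1}^2\kappa_i\big[\sigma_i-\ell(\eta_i)\big].$$
Here Taylor's formula gives
$$\sigma_i=(\eta_i-\xi)^2\int_0^1(1-s)\,\mathrm{Ch}_N\big(\xi+s(\eta_i-\xi)\big)^2ds,$$
which is an integral of squares. Integrating in $t$, and using $w(t_1)=0$,
$$A\varphi=w(0)\,\ell(\xi(0,\cdot))+\sum_{i=1}^2\int_0^{t_1}\kappa_i\big[\sigma_i-\ell(\eta_i)\big]dt.\tag{A.5}$$

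We now need a uniform degree bound. Let $S$ be $\mathbf X$, $\mathbf U$ or $\mathbf K$, and let $e$ range over a compact subset of the open convex set $\{e:\max_S|\langle e,\cdot\rangle|<1\}$. That subset lies in the convex hull of finitely many points $e_j$ of the same open set, and $1-\langle e_j,\cdot\rangle^2\in\mathcal M(S)$. For a convex combination $e=\sum\alpha_je_j$, the quadratic form $\sum\alpha_j\langle e_j,\cdot\rangle^2-\langle e,\cdot\rangle^2$ is nonnegative. So $1-\langle e,\cdot\rangle^2\in\mathcal M(S)$ with degree bounded independently of $e$. Since $1-\ell\ge0$ on $[-1,1]$, it follows that
$$1-\ell(\langle e,\cdot\rangle)\in\mathcal M_{N+r_0}(S),$$
with $r_0\geq1$ independent of $e$ and $N$.

This applies to $\eta_1$ on $\mathbf X$, to $\eta_2$ on $\mathbf U$, and to $\xi$ on $\mathbf K=\{0\}$. For $r=N+r_0$, every feasible point of $\mathbf Q_r$ therefore satisfies $L_z(\ell(\eta_i))\le z_0$ and $L_y(\ell(\xi))\le1$. Only the marginal constraints have been used. By (A.5) and (2.1),
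$$w(0)\,z_0\ \ge\ -L_z(A\varphi)\ =\ \varphi(x_0)-L_y(\varphi)\ \ge\ \varphi(x_0)-\int_0^{t_1}w\,dt.$$
Since $\xi(t,x_0)>\lambda$ for $t$ near $0$, we have $\varphi(x_0)\ge c\,\ell(\lambda)$. Thus $\liminf\frac1{2r}\log q_r\ge\operatorname{arccosh}\lambda$. Letting $\lambda\uparrow a$ completes (i).

**Step 4: proof of (ii).** Fix $\lambda>a$ and a trajectory from $x_0$ to $0$ within $\mathbf X\times\lambda\mathbf U$, of duration $t_0$.

For $P\in\mathbb R[u]_{2r}$, formula (2.3) gives $P(u(t))=\sum_j\omega_jP(s_ju(t)/\lambda)$, and the points $s_ju(t)/\lambda$ lie in $\mathbf U$. Splitting the weights by sign, we obtain positive measures $\pi^\pm$ on $\mathbf U$, independent of $P$, such that
$$\int_0^{t_0}P(u(t))\,dt=\int P\,d\pi^+-\int P\,d\pi^-,\qquad0<|\pi^-|\le t_0\,\mathrm{Ch}_{2r}(\lambda).$$

There is $h>0$ such that, for every $v\in\mathbf U$, the following loop stays within $\mathbf Z$. Start from $0$, apply the constant control $v$ for time $h$, and return to $0$ in time $1$ with the control of least energy.

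Consider the following random trajectory. Go from $x_0$ to $0$ as above. Draw $v$ with law $\pi^-/|\pi^-|$, and run its loop $\lceil|\pi^-|/h\rceil$ times. Then rest at $0$ until time $T$. This is possible whenever $T\ge C\,\mathrm{Ch}_{2r}(\lambda)$.

Let $\mu$ be the expected occupation measure, a positive measure on $[0,T]\times\mathbf X\times\lambda\mathbf U$. The pair $(\mu,\delta_0)$ satisfies all the equations of $\mathbf Q_r(T)$, and all its positivity constraints except possibly the one on $\mathcal M_r(\mathbf U)$.

The loops and the final rest contribute to the $u$-marginal of $\mu$ a measure $\pi\ge\pi^-$ supported on $\mathbf U$. Up to order $2r$, this marginal therefore has the moments of $\pi^++(\pi-\pi^-)$, which is a positive measure on $\mathbf U$. So the remaining constraint holds as well.

Thus $\mathbf Q_r(T)$ is feasible for $T\ge C\,\mathrm{Ch}_{2r}(\lambda)$, and $q_r\le C\,\mathrm{Ch}_{2r}(\lambda)$ by (2.2). Also by (2.2), $\mathbf Q_r(T)$ is infeasible for $T<q_r$. Combining these facts with Step 3 and letting $\lambda\downarrow a$ gives both limits. ∎
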